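\documentclass[a4paper]{article}

\usepackage{a4wide}
\usepackage{amsmath,amssymb}
\usepackage{tikz}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tf}{\hat{t}_{\mathrm{fuse}}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}

\title{Self-supervised learning: How correlated must two sensor cues be for fusion to help?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In self-supervised learning (SSL), a robot trains a secondary sensor cue on the output of a primary one. De Croon determined, in a minimal Gaussian model, when fusing the two cues gives a lower expected squared error than using the primary cue alone. This article gives a short proof of that result. The robot's training step and its uncertainty estimate are regressions in opposite directions, so both are governed by the squared correlation $r$ between the cues. It follows that fusion helps exactly when $(1-r)(1-2r)$ is less than twice the fraction of the primary cue's variance that is due to noise. Solving this inequality gives the two original conditions, (i) a strong prior or (ii) an accurate enough secondary cue, with the same threshold. The inequality itself can be evaluated without ground truth.
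\end{abstract}

\section{Introduction}

A robot with one trusted sensor can use it to label the data of another. This is known in robotics as \emph{Self-Supervised Learning} (SSL). The car Stanley, for instance, learned from its laser scanner how to recognize the road in camera images \cite{thrun}. After learning, the robot has two estimates of the same quantity, and it must decide whether to combine them.

De Croon \cite{decroon} settled this question for a minimal model. Fusion always helps if the variance of the target is at most that of the primary cue's noise. Otherwise, it helps as long as the secondary cue's noise stays below an explicit threshold. The proof evaluates the moments of the target and the cues by integration and assembles them into a rational function of three variances. The last simplification and the solution of the resulting inequality are not written out. Martins et al.\ \cite{martins} later studied SSL fusion experimentally for depth estimation, but we know of no second proof of the theorem.

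Weighted averages of two estimates have a long history, for example in forecasting \cite{bates}. Closest to the present setting is the work of Batson and Royer on denoising \cite[Proposition~1 and Section~4.2]{batson}. They relate the true error to the self-supervised training loss, and observe that the best weight for the learned estimate is the noise variance divided by that loss. We use the same standard expansion of the error, which also underlies covariance penalties in statistics \cite{efron}. However, the robot in \cite{decroon} does not use the best weight. It takes its weight from a conditional variance. How is this variance related to the training loss? And where does the complicated threshold come from?

The \textbf{main contribution} of this article is a short, self-contained proof of de Croon's theorem (Section~\ref{sec:fusion}). It rests on the observation that the conditional variance equals the training loss times the squared correlation between the cues (see Figure~\ref{fig:triangle}). With this identity, the gain from fusion appears directly in factored form, so no rational function has to be simplified. The resulting criterion also applies to an uncalibrated secondary sensor (Section~\ref{sec:case}).

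\begin{figure}[t]
\centering
\begin{tikzpicture}
\draw[thick,->] (0,0) -- node[below] {$x_g$} (5,0);
\draw[thick,->] (0,0) -- node[above left] {$y_f$} (3.2,2.4);
\draw[thick] (3.2,2.4) -- node[above right] {$\sqrt{L}$} (5,0);
\draw[dashed] (3.2,2.4) -- node[left] {$\sigma_{y_f|x_g}$} (3.2,0);
\draw (3.0,2.25) -- (3.15,2.05) -- (3.35,2.2);
\draw (3.0,0) -- (3.0,0.2) -- (3.2,0.2);
\end{tikzpicture}
\caption{The idea of the proof, with standard deviations drawn as lengths. Training projects the primary cue $x_g$ onto the secondary cue, giving $y_f$ and a loss $L$. Estimating the uncertainty projects $y_f$ back onto $x_g$. The triangles are similar, and $\sigma_{y_f|x_g}^2=rL$, where $r$ is the squared cosine of the angle between the cues.}
\label{fig:triangle}
\end{figure}

\section{Fusion of the primary and the learned cue} \label{sec:fusion}

\subsection{The minimal model}

We use the model of \cite{decroon}. The target $t$ is observed through a primary cue $x_g=t+n_g$ and a secondary cue $x_f=t+n_f$. Here $t$, $n_g$, and $n_f$ are independent, zero-mean Gaussian variables with variances $\sigma_t^2,\sigma_g^2,\sigma_f^2>0$. Of these parameters, the robot knows only $\sigma_g^2$.

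The robot learns the least-squares prediction $y_f=a\,x_f$ of $x_g$. As in \cite{decroon}, all learned quantities take their large-sample values, so $a=\cov(x_g,x_f)/\var(x_f)=\sigma_t^2/(\sigma_t^2+\sigma_f^2)$. The robot then treats $\sigma_{y_f|x_g}^2=\var(y_f\mid x_g)$ as if it were the noise variance of $y_f$, and weights the cues by their inverse variances:
\begin{equation} \label{eq:fuse}
\tf=\alpha\,y_f+(1-\alpha)\,x_g,
\qquad
\alpha=\frac{\sigma_g^2}{\sigma_g^2+\sigma_{y_f|x_g}^2}.
\end{equation}
The primary cue alone has expected squared error $\E[n_g^2]=\sigma_g^2$. We therefore say that fusion \emph{helps} if $\E[(\tf-t)^2]<\sigma_g^2$.

\subsection{Proof of the conditions under which fusion helps}

Write $V=\sigma_t^2+\sigma_g^2$ for the variance of $x_g$, and $L=\E[(x_g-y_f)^2]$ for the training loss. Since $\cov(x_g,x_f)=\sigma_t^2$, the squared correlation between the cues is
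\begin{equation} \label{eq:r}
r=\frac{\sigma_t^4}{V(\sigma_t^2+\sigma_f^2)}\in(0,1).
\end{equation}

\subsubsection{Regression in both directions}

Recall how regression splits a variance. Let $u$ and $w$ be zero-mean and jointly Gaussian, with squared correlation $r$. The least-squares fit $bw$ to $u$, with $b=\cov(u,w)/\var(w)$, has variance $r\var(u)$. The residual $u-bw$ is uncorrelated with $w$, and hence independent of it. Its variance is thus $(1-r)\var(u)$, and this is also $\var(u\mid w)$.

Regressing $x_g$ on $x_f$ gives $\var(y_f)=rV$ and $L=(1-r)V$. As $y_f$ is a nonzero multiple of $x_f$, its squared correlation with $x_g$ is again $r$. So regressing $y_f$ on $x_g$ gives
\begin{equation} \label{eq:key}
\sigma_{y_f|x_g}^2=(1-r)\,rV=rL.
\end{equation}

\subsubsection{Expected squared error of the fused estimate}

The fused error is $\tf-t=n_g-\alpha(x_g-y_f)$. Because $n_g$ is independent of $t$ and $y_f$, we have $\E[n_g(x_g-y_f)]=\sigma_g^2$. Also, $\sigma_g^2=\alpha(\sigma_g^2+rL)$ by Eqs.~\ref{eq:fuse} and~\ref{eq:key}. Therefore:
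\begin{equation} \label{eq:error}
\E[(\tf-t)^2]-\sigma_g^2
=\alpha^2L-2\alpha\sigma_g^2
=\alpha^2\left((1-2r)L-2\sigma_g^2\right).
\end{equation}
Since $\alpha>0$ and $L=(1-r)V$, fusion helps if and only if
\begin{equation} \label{eq:criterion}
\boxed{\;(1-r)(1-2r)<\frac{2\sigma_g^2}{V}.\;}
\end{equation}

\subsubsection{When fusion helps, in terms of the variances}

If $\sigma_t^2\le\sigma_g^2$, then Eq.~\ref{eq:criterion} holds, as its left side is below $1$ and its right side is at least $1$.

If $\sigma_t^2>\sigma_g^2$, put $z=1/r>1$. Multiplying Eq.~\ref{eq:criterion} by $Vz^2$ turns it into
\[
(\sigma_t^2-\sigma_g^2)z^2-3Vz+2V<0.
\]
This convex quadratic takes the negative value $-2\sigma_g^2$ at $z=1$. Hence, for $z>1$, it is negative exactly when $z$ lies below the larger root:
\[
z<\frac{3V+\sqrt{V(\sigma_t^2+17\sigma_g^2)}}{2(\sigma_t^2-\sigma_g^2)}.
\]
By Eq.~\ref{eq:r}, $\sigma_f^2=\sigma_t^4z/V-\sigma_t^2$. Substituting the bound on $z$ completes the proof of the following result.

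\medskip
\noindent\textbf{Theorem} (de Croon \cite{decroon}). \emph{In the minimal model, $\tf$ has a strictly lower expected squared error than $x_g$ if and only if (i) $\sigma_t^2\le\sigma_g^2$, or (ii) $\sigma_t^2>\sigma_g^2$ and}
\begin{equation} \label{eq:threshold}
\sigma_f^2<
\frac{\sigma_t^6+3\sigma_t^4\sigma_g^2+2\sigma_t^2\sigma_g^4
+\sigma_t^4\sqrt{\sigma_t^4+18\sigma_t^2\sigma_g^2+17\sigma_g^4}}
{2(\sigma_t^4-\sigma_g^4)}.
\end{equation}

These are Eqs.~25 and~26 of \cite{decroon}, with $\sigma_t^4$ taken out of the square root. They are stated there as sufficient conditions. The argument above shows at the same time that fusion helps in no other case.

\subsubsection{Numerical comparison}

As a check, Table~\ref{tab:check} evaluates Eqs.~\ref{eq:error} and~\ref{eq:criterion} on the four instances of \cite[Table~1]{decroon}. The errors agree with the theoretical values listed there. For $\sigma_t^2=6.25$ and $\sigma_g^2=1$, Eq.~\ref{eq:threshold} also gives the reported threshold of $11.57$.

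The closed form for the fused error in \cite[Eq.~24]{decroon} appears to be misprinted: on the first instance it gives $0.85$ instead of $0.49$. Eq.~\ref{eq:error} gives the correct value for all parameters, and the theorem is unaffected.

\begin{table}[ht]
\caption{The two sides of Eq.~\ref{eq:criterion} and the fused error. The last column is quoted from \cite{decroon}. The primary cue has error $1$ in every row.} \label{tab:check}
\centering
\begin{tabular}{|ccc|cc|c|c|}
\hline
$\sigma_t^2$ & $\sigma_g^2$ & $\sigma_f^2$ & $(1-r)(1-2r)$ & $2\sigma_g^2/V$ & Error by Eq.~\ref{eq:error} & Simulation (theory)\\
\hline
6.25 & 1 & 1   & $-0.125$ & 0.276 & 0.489 & 0.47 (0.49)\\
6.25 & 1 & 16  & 0.391    & 0.276 & 1.153 & 1.11 (1.15)\\
0.25 & 1 & 1   & 0.883    & 1.600 & 0.184 & 0.18 (0.18)\\
0.25 & 1 & 100 & 0.999    & 1.600 & 0.249 & 0.25 (0.25)\\
\hline
\end{tabular}
\end{table}

\section{Case study: An uncalibrated secondary sensor} \label{sec:case}

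In the experiment of \cite{decroon}, a drone learns to estimate its height from a barometer, supervised by sonar. It is pointed out there that Eq.~\ref{eq:threshold} is hard to check in such a case, because raw pressure is not on the scale of the height.

Eq.~\ref{eq:criterion} avoids this difficulty. Suppose that $t$ has an arbitrary mean, that the sensor reports $c+d\,x_f$ with $c$ and $d\neq0$ unknown, and that the robot's fit includes an intercept. Neither the fitted value $y_f$ nor $r$ depends on $c$ and $d$. Subtracting $\E[t]$ from $t$, $x_g$, $x_f$, and $y_f$ changes no estimation error and returns us to the minimal model. So Eq.~\ref{eq:criterion} remains exact. Apart from the known $\sigma_g^2$, it involves only $r$ and $V$, which the robot can estimate from its raw readings. In particular, $r\ge1/2$ always guarantees that fusion helps.

For the reported values $\sigma_t=0.64$\,m and $\sigma_g=0.29$\,m, the threshold on $r$ is about $0.27$. This number is only an illustration, since the flight data were not Gaussian and the drone used nearest-neighbor regression.

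\section{Conclusions}

De Croon's conditions for fusion follow from regressing each cue on the other and expanding one square. The two regressions share the squared correlation $r$, so the robot's uncertainty estimate is $r$ times its training loss. The threshold on the secondary cue's noise is the inequality $(1-r)(1-2r)<2\sigma_g^2/V$, solved for $\sigma_f^2$.

Normality was used only to identify $\var(y_f\mid x_g)$ with the variance of a linear regression residual. If the robot uses that residual variance in its weight, the same proof covers all independent, zero-mean $t$, $n_g$, and $n_f$ with finite positive variances. Like the original analysis, this one leaves open the effect of learning from a finite sample.

\end{document}
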